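\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\s}{\mathfrak s}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\DIS}{\operatorname{DIS}}

\title{When Is the One-Inclusion Graph Algorithm Always Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Warmuth conjectured that every low out-degree orientation of the one-inclusion graph gives an optimal PAC learner. Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy refuted this for classes of infinite star number, using one target and a distribution tailored to the sample size. We show that the conjecture holds only when it holds trivially. For every VC class, every atomless distribution and every target, if all orientations of out-degree at most the VC dimension $d$ meet the optimal PAC bound, then so do all orientations of any out-degree. For half-spaces under the standard Gaussian distribution, we obtain a single one-inclusion graph algorithm that is worse than every empirical risk minimizer by a factor of order $\sqrt d$, for every target. For intervals under the uniform distribution, we obtain one whose error has limit superior $1$ almost surely.

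We also determine the worst distribution-free tail for every VC class, up to absolute constants. When the star number is infinite, a single algorithm attains Markov's bound $d/(n\delta)$ with leading constant one. The proofs combine a modular checksum with a bound on the degree of the target in the one-inclusion graph.
\end{abstract}

\section{Introduction and main results}

In realizable PAC learning, we are given a class $\F$ of binary functions on a domain $\X$, with VC dimension $1\le d<\infty$. We observe independent points $X_1,\dots,X_n$ from an unknown distribution $P$, labeled by an unknown target $f\in\F$, and must predict the label of a fresh point. The best error that can be guaranteed with probability $1-\delta$ has order
\begin{equation}\label{eq:opt}
\frac{d+\log(1/\delta)}{n},
\end{equation}
as shown by Hanneke \cite{Han16a}.

The one-inclusion graph algorithm of Haussler, Littlestone and Warmuth \cite{HLW94} is specified by an \emph{orientation rule} $\sigma$. The rule directs the edges of the one-inclusion graph of $\F$ on each finite set (see Section~\ref{sec:prelim}). We write $\err_n(\sigma)$ for the error of this algorithm after $n$ examples, and call $\sigma$ \emph{$k$-valid} if all out-degrees are at most $k$. A $d$-valid rule always exists, and every $k$-valid rule has $\E\,\err_n(\sigma)\le k/(n+1)$. Hence, with probability at least $1-\delta$,
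\begin{equation}\label{eq:markov}
\err_n(\sigma)\le \frac{k}{(n+1)\delta}.
\end{equation}

Warmuth \cite{War04} conjectured that these algorithms always achieve \eqref{eq:opt}. Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ23a} disproved this. They assume that the star number $\s$ of $\F$ is infinite and that $c_1d/n<\delta<c_2$. For each such pair $(n,\delta)$, they construct a $(d+1)$-valid rule, a distribution and a target for which $\err_n(\sigma)\ge d/(16n\delta)$ with probability at least $\delta$.

Our first result replaces that theorem by a characterization covering all classes. Let $Q_\sigma(n,\delta)$ be the smallest $\eps$ such that $\Pr[\err_n(\sigma)>\eps]\le\delta$ for all $P$ and all $f\in\F$.

\begin{theorem}\label{thm:free}
Every VC class with $|\F|\ge3$ has a single $d$-valid rule $\sigma$ with the following properties.
\begin{enumerate}
\item[(a)] If $\s=\infty$, then for all $n\ge1$ and all $\delta\in(0,1)$,
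\[
\frac{d}{n\delta+d}\ \le\ Q_\sigma(n,\delta)\ \le\ \frac{d}{(n+1)\delta}.
\]
\item[(b)] Whatever the value of $\s$, for all $n\ge 1$ and $\delta\in(0,1/100]$, and with absolute implied constants,
\[
Q_\sigma(n,\delta)=\Theta\left(\min\left\{1,\ \frac{\min\{\s,\,d/\delta\}+\log(1/\delta)}{n}\right\}\right).
\]
\end{enumerate}
Both upper bounds hold for every $d$-valid rule.
\end{theorem}

The two sides in (a) differ by a factor of at most $1+d/(n\delta)$, so even the leading constant in \eqref{eq:markov} is sharp. By (b), Warmuth's conjecture holds over a family of classes exactly when $\s=O(d)$.

In both \cite{ACSZ23a} and Theorem~\ref{thm:free}, the hard distribution is supported on a star set chosen according to $n$, and the target is the center of that star. One might hope that the conjecture survives for ordinary distributions. Our main result settles this for all atomless distributions.

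Let $D_n$ be the $P$-mass of the \emph{disagreement region}, the set of points on which two sample-consistent hypotheses differ. The orientation is consulted only in this region, so every rule satisfies
\begin{equation}\label{eq:trivial}
\err_n(\sigma)\le D_n .
\end{equation}
If out-degrees are unrestricted, equality is attained by directing every edge at the target away from it. We show that a valid rule can reach the smaller of Markov's bound \eqref{eq:markov} and the typical value of $D_n$.

\begin{theorem}[Main result]\label{thm:main}
Let $P$ be atomless, $n\ge1$, $0<\rho\le r$ and $0<2\delta<\alpha\le1$. Let $\F'$ be the set of targets for which $\Pr[\rho\le D_n\le r]\ge\alpha$, and put
\[
\eps=\frac1{52}\min\left\{\rho,\ \frac{\alpha^2\rho}{r}\cdot\frac{d}{n\delta}\right\}.
\]
\begin{enumerate}
\item[(a)] For each target $f\in\F'$, some $d$-valid rule satisfies $\Pr[\err_n(\sigma)\ge\eps]>\delta$.
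\item[(b)] A single $2d$-valid rule satisfies this inequality for all targets $f\in\F'$ at once.
\end{enumerate}
\end{theorem}

The rules are deterministic and may depend on $P$, $n$ and $\delta$. The following consequence needs no assumption on the law of $D_n$.

\begin{corollary}\label{cor:equiv}
Fix an atomless $P$, a target $f$, a sample size $n$ and $K\ge1$. Suppose that for every $d$-valid rule and every $\delta\in(0,1)$, we have $\err_n(\sigma)\le K(d+\log(1/\delta))/n$ with probability at least $1-\delta$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
D_n\le CK\cdot\frac{d+\log K+\log(1/\delta)}{n},
\]
where $C$ is an absolute constant.
\end{corollary}

Together with \eqref{eq:trivial}, this says that all $d$-valid rules achieve \eqref{eq:opt} on $(P,f)$ if and only if all rules do, valid or not. This fails for one of the most familiar learning problems.

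\begin{theorem}\label{thm:gauss}
Let $\F$ be the class of homogeneous half-spaces in $\R^d$, with $d\ge33$, and let $P$ be the standard Gaussian distribution. For all $n\ge d^{3/2}$ and $\delta\in(0,1/4)$, there is a $2d$-valid rule such that for \emph{every} target, with probability greater than $\delta$,
\[
\err_n(\sigma)\ \ge\ \frac cn\min\left\{d^{3/2},\ \frac d\delta\right\},
\]
where $c>0$ is an absolute constant. For any one target, the rule can be taken $d$-valid. When $\delta\ge e^{-d}$, a matching upper bound holds with probability at least $1-\delta$ for every $2d$-valid rule.
\end{theorem}

At $\delta=1/\sqrt d$ this error has order $d^{3/2}/n$. In the same problem, every empirical risk minimizer (ERM) has error $O(d/n)$ with probability at least $1-e^{-d}$ \cite{BL13}.

Finally, we fix the distribution and follow one infinite sample sequence. The mass $D_n$ is nonincreasing, so it has a limit.

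\begin{theorem}\label{thm:as}
For every atomless $P$ and every target $f\in\F$, some $d$-valid rule satisfies
\[
\limsup_{n\to\infty}\err_n(\sigma)=\lim_{n\to\infty}D_n\qquad\text{almost surely}.
\]
\end{theorem}

Thus all $d$-valid rules are strongly consistent if and only if $D_n\to0$ almost surely. For intervals in $[0,1]$, with the uniform distribution and the empty target, $D_n=1$ for all $n$. The algorithm of Theorem~\ref{thm:as} then has expected error at most $2/(n+1)$, and yet its error almost surely exceeds $0.99$ infinitely often. The error of every ERM tends to zero almost surely.

\subsection{Proof overview}

On a set $U$ consisting of the training set and the test point, we are free to direct any $d$ edges away from the target. The task is to choose these edges so that the mistakes fall on a small fraction $\beta$ of the training sets.

We give each point a tag in $\Z_q$, and \emph{flag} a set if its tags sum to an element of a fixed set of density $\beta$. This checksum is adapted from the use of Varshamov--Tenengolts codes \cite{VT65} in \cite{ACSZ23a}. On $U$, we select up to $d$ directions $y$ for which $U\setminus\{y\}$ is flagged. Suppose the training set is flagged and the test point competes with $N$ other edges. If the test point has a uniform tag, each competitor qualifies with probability $\beta$. Jensen's inequality then shows that the test point is selected with probability at least $d/(d+\beta N)$. On a large star $N\le n$, and this gives Theorem~\ref{thm:free}(a).

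For a general distribution, the degree of the target can be much larger than $nD_n$, so there may be too many competitors. We let $y$ compete only if the disagreement region of $U\setminus\{y\}$ has mass at most $r$. The edge at $y$ then comes from a hypothesis of error at most $r$. A random point eliminates such a hypothesis with probability at most $r$, and we deduce that there are $O(nr)$ competitors on average. Lastly, an atomless distribution admits tags that are nearly independent of everything the class can detect.

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:construction} contains the proofs.

\section{Related work and discussion}\label{sec:related}

\paragraph{High-probability bounds for one-inclusion graphs.}
The closest work is \cite{ACSZ23a}, and the idea of coordinating mistakes through a modular sum is due to its authors. The new ingredients here are a selection lemma that loses no constant, the degree bound for a general class, and the realization of tags under a prescribed distribution. Larsen, Pabbaraju and Shetty \cite{LPS26} prove a different kind of lower bound, in which an adversary adds correctly labeled points to the sample. On the positive side, a majority vote of one-inclusion graph predictors trained on prefixes of the sample achieves \eqref{eq:opt} \cite{ACSZ23b}. Theorem~\ref{thm:gauss} shows that the vote cannot be dropped even for Gaussian data, if the valid orientation is arbitrary. Like \cite{ACSZ23a}, we study the worst valid orientation and make no claim about the best one.

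\paragraph{Disagreement regions and the star number.}
Both notions come from active learning \cite{Han07,HY15}. Hanneke \cite{Han16b} bounds $D_n$ in terms of $\s$. He also shows that all ERMs have a distribution-free rate of order $1/n$ exactly when $\s<\infty$. The parallel between the star number and degrees in the one-inclusion graph is pointed out in \cite{ZH18}. Our upper bounds follow directly from known results, and our contribution is the lower bounds.

\paragraph{Half-spaces.}
We do not claim the order $d^{3/2}/n$ of the Gaussian disagreement mass as new. Its geometric counterpart is the order $d^{3/2}$ of the expected number of facets of the Poisson zero cell \cite{Kab21}. We include a short proof of the finite-sample estimate that we need. It borrows from discrepancy theory the use of \v{S}id\'ak's inequality \cite{Gia97} and of the projection of a Gaussian vector onto a convex set \cite{Rot17}.

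\section{Preliminaries and notation}\label{sec:prelim}

The domain $\X$ is a standard Borel space, possibly countable, with a fixed Borel linear order. We make the usual assumption that $\F$ is image-admissible Suslin, and we complete all measures. Whenever an orientation has to be chosen, we take the first suitable one in a fixed enumeration, so that our rules are measurable. Logarithms are natural. We write $S+x$ for $S\cup\{x\}$ and $S-y$ for $S\setminus\{y\}$. The \emph{training set} is $S_n=\{X_1,\dots,X_n\}$. If $P$ is atomless, it almost surely has $n$ elements.

\begin{definition}[One-inclusion graphs]
For finite $U\subseteq\X$, the \emph{one-inclusion graph} has vertex set $\F|_U=\{g|_U:g\in\F\}$. Two vertices that differ only at $y$ are joined by an edge \emph{in direction $y$}. An \emph{orientation rule} directs the edges of this graph for every finite $U$.
\end{definition}

Given a labeled training set $S$ and a point $x$, the algorithm predicts the label on which all consistent hypotheses agree, if there is one. Otherwise the two consistent vertices of $\F|_{S+x}$ form an edge, and it predicts according to the head of that edge. Define
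\[
\DIS_f(S)=\{x:\ \text{some } g\in\F \text{ has } g|_S=f|_S \text{ and } g(x)\ne f(x)\},\qquad D_f(S)=P(\DIS_f(S)).
\]
Both depend on $f$ only through $f|_S$, and $D_n=D_f(S_n)$. The algorithm errs at $x$ exactly when $x\in\DIS_f(S)$ and the edge in direction $x$ leaves the vertex $f|_{S+x}$.

\begin{definition}[Stars \cite{HY15}]
A finite set $A$ is a \emph{star with center} $f\in\F$ if the vertex $f|_A$ has an edge in every direction $y\in A$. The \emph{star number} $\s$ is the supremum of the sizes of stars.
\end{definition}

A subset of a star is a star with the same center. In addition to \eqref{eq:markov}, we use the following known results, in which $c$ and $C$ are positive absolute constants.
\begin{enumerate}
\item[(F1)] With probability at least $1-\delta$, $D_n\le(21\s+16\log(3/\delta))/n$ \cite{Han16b}.
\item[(F2)] If $|\F|\ge3$ and $\delta\le1/100$, then for any learner there are $P$ and $f$ under which its error is at least $c\min\{1,(d+\log(1/\delta))/n\}$ with probability greater than $\delta$ \cite{BEHW89,EHKV89}; see \cite[Section 3]{Han16a}.
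\item[(F3)] A VC class is totally bounded in the pseudometric $P(f\neq g)$ \cite{Hau95}.
\item[(F4)] For homogeneous half-spaces in $\R^d$, $d\ge4$, under the standard Gaussian distribution, with probability at least $1-\delta$ every consistent hypothesis has error at most $C(d+\log(1/\delta))/n$ \cite{BL13}.
\item[(F5)] The standard Gaussian measure of an intersection of finitely many origin-symmetric slabs is at least the product of their measures \cite{Sid67}.
\end{enumerate}

\section{The construction}\label{sec:construction}

\subsection{Selecting the mistakes}

We first show that any $d$ mistakes can be imposed on the target without increasing the out-degree bound.

\begin{lemma}\label{lem:sink}
Let $U$ be finite, let $v\in\F|_U$, and fix at most $d$ edges at $v$. There is an orientation with all out-degrees at most $d$ in which these edges leave $v$.
\end{lemma}

\begin{proof}
Let $e(W)$ be the number of edges spanned by $W\subseteq\{0,1\}^U$. We claim that
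\begin{equation}\label{eq:density}
e(W)\le d(|W|-1)
\end{equation}
for every $d\ge0$ and every nonempty $W$ of VC dimension at most $d$. This follows from the usual induction on $|U|$ behind the density bound of \cite{HLW94}. The case $|W|=1$ is trivial. Otherwise $d\ge1$. Fix $y\in U$, let $W'$ be the projection of $W$ onto $U-y$, and let $W''\subseteq W'$ consist of the elements with two extensions in $W$. Then $|W|=|W'|+|W''|$, and $W''$ is empty or has VC dimension at most $d-1$. Hence
\[
e(W)\le e(W')+e(W'')+|W''|\le d(|W'|-1)+(d-1)|W''|+|W''|=d(|W|-1).
\]

By \eqref{eq:density}, a set of edges with endpoint set $W$ has at most $d\,|W\setminus\{v\}|$ elements. By Hall's theorem, we can assign to each edge a tail other than $v$, using each vertex at most $d$ times. Now reverse the prescribed edges. The out-degree of $v$ becomes at most $d$, and no other out-degree increases.
\end{proof}

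We next describe how the edges are selected. Fix a sample size $n$, an integer $q\ge1$, a set $R\subseteq\Z_q$ of size $\beta q$, and a positive multiple $M$ of $(n+1)!$. Suppose each point $y$ carries a \emph{tag} $(\varphi(y),\psi(y))\in\Z_q\times\Z_M$. A finite set $T$ is \emph{flagged} if $\sum_{y\in T}\varphi(y)\in R$.

\begin{definition}[Selection]\label{def:select}
Let $U$ be a linearly ordered set of at most $n+1$ tagged points, and let $C\subseteq U$ be a set of \emph{candidates}. Put $H=\{y\in C: U-y\text{ is flagged}\}$. If $|H|\le d$, select all of $H$. Otherwise list $H$ in increasing order as $y_0,\dots,y_{|H|-1}$ and select $y_h,\dots,y_{h+d-1}$, where $h=\sum_{y\in U}\psi(y)$ and indices are taken modulo $|H|$.
\end{definition}

\begin{lemma}\label{lem:select}
Let $x\in C$. Fix the order on $U$ and the tags on $U-x$, and suppose that $U-x$ is flagged. If the tag of $x$ is uniformly random, then $x$ is selected with probability at least
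\[
\frac{d}{d+\beta(|C|-1)}.
\]
\end{lemma}

\begin{proof}
We always have $x\in H$. For any other $y\in C$, the set $U-y$ contains $x$, so it is flagged with probability $\beta$. Thus $\E|H|-1=\beta(|C|-1)$. Given $\varphi(x)$, the set $H$ is fixed, and $h$ is uniform modulo $|H|$ because $|H|$ divides $M$. The conditional probability of selecting $x$ is therefore
\[
\min\left\{1,\frac{d}{|H|}\right\}\ge\frac{d}{d+|H|-1}.
\]
The right side is convex in $|H|$, and Jensen's inequality finishes the proof.
\end{proof}

\subsection{The distribution-free tail}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The upper bounds follow from \eqref{eq:markov}, \eqref{eq:trivial} and (F1). For the lower bounds we define $\sigma$ on subsets of a family of pairwise disjoint stars. On all remaining sets we use any orientation of out-degree at most $d$.

\emph{Infinite star number.} Consider the countably many tuples $(n,q,R,L)$, where $q>n$ is prime, $R\subseteq\Z_q$, and $L>n$ is an integer. Set $M=(n+1)!$ and $\beta=|R|/q$. Assign to each tuple its own star $A$ of size $LqM$. These stars can be chosen disjoint, since at each step we may take a larger star and delete the finitely many points already used.

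Identify $A$ with $\{1,\dots,L\}\times\Z_q\times\Z_M$, ordered lexicographically, and use the last two coordinates as the tag. Let $f$ be the center of $A$. For $U\subseteq A$ with $|U|\le n+1$, apply Definition~\ref{def:select} with $C=U$. Use Lemma~\ref{lem:sink} to direct the selected edges away from $f|_U$.

Let $P$ be uniform on $A$ and let $f$ be the target. Adding $1$ to the second coordinate of every sample point preserves the law of the sample and the size of $S_n$. It adds $|S_n|$ to $\sum_{y\in S_n}\varphi(y)$. Since $q$ is prime and $1\le|S_n|<q$, this sum is uniform conditionally on $|S_n|$. So $S_n$ is flagged with probability $\beta$.

Fix a flagged $S_n$. With probability at least $1-n/L$, the first coordinate of the test point $x$ does not occur in the sample. Given such a first coordinate, the position of $x$ in $S_n+x$ is fixed and its tag is uniform. Lemma~\ref{lem:select} gives
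\[
\err_n(\sigma)\ge\Big(1-\frac nL\Big)\frac{d}{d+\beta n}.
\]
The right side is thus a lower bound on $Q_\sigma(n,\delta)$ whenever $\beta>\delta$. Letting $\beta\downarrow\delta$ and $L\to\infty$ proves (a). It also proves (b) in this case, since $\log(1/\delta)\le d/\delta$.

\emph{Finite star number.} Here we use the Varshamov--Tenengolts construction of \cite{ACSZ23a} on stars of all dyadic sizes, with most of the mass placed on one extra point. Let $J=\lfloor\log_2\s\rfloor-2$, and for $1\le j\le J$ choose a prime $p_j\in(2^{j-1},2^j]$. Since $\sum_j(p_j+1)\le2^{J+2}\le\s$, a star of size $\s$ with center $f$ contains disjoint sets $A_j$ of sizes $p_j+1$. Identify $A_j$ with $\Z_{p_j}\cup\{*\}$. For $U\subseteq A_j$, select those $x\in U\cap\Z_{p_j}$ for which
\[
\sum_{y\in (U-x)\cap\Z_{p_j}}y\ \in\ \{0,\dots,d-1\}\pmod{p_j}.
\]
Each residue determines at most one $x$, so at most $d$ points are selected. Direct their edges away from $f|_U$ by Lemma~\ref{lem:sink}.

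Put $m=\min\{\s,d/\delta,n\}$. By (F2), it suffices to prove $Q_\sigma(n,\delta)\ge m/(128n)$ when $m\ge112d$. Choose $j$ with $m/8<2^j\le m/4$. Then $j\le J$, and $p=p_j$ satisfies $7d\le m/16<p\le m/4$. Give each point of $\Z_p$ mass $1/(4n)$, and put the remaining mass on $*$.

Let $V=S_n\cap\Z_p$. Markov's inequality gives $\Pr[|V|>p/2]\le1/2$, and $\Pr[V=\emptyset]\le e^{-p/4}<1/4$. Conditionally on any value of $|V|$ in $[1,p/2]$, the sum of $V$ is uniform in $\Z_p$, by the same shift argument. So with probability greater than $d/(4p)\ge\delta$, we have $|V|\le p/2$ and the sum of $V$ lies in $\{0,\dots,d-1\}$. The algorithm then errs on all of $\Z_p\setminus V$, which has mass at least $p/(8n)\ge m/(128n)$.
\end{proof}

\subsection{An arbitrary atomless distribution}

From now on $P$ is atomless. Fix $r>0$. For a set $U$ of size $n+1$ and a vertex $v\in\F|_U$, we use the candidates
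\[
C_v(U)=\{y\in U:\ y\in\DIS_v(U-y)\ \text{ and }\ D_v(U-y)\le r\}.
\]
Given the target $f$, call $g\in\F$ \emph{close} if $P(g\ne f)\le r$. Let $N(S)$ be the number of $y\in S$ for which some close $g$ disagrees with $f$ at $y$ and nowhere else in $S$.

\begin{lemma}[Few competitors]\label{lem:degree}
For every $S$ of size $n$ and every $x\notin S$, we have $|C_f(S+x)|\le N(S)+1$. Moreover,
\[
\E\big[N(S_n)\,\mathbf 1\{D_n\le r\}\big]\le2nr.
\]
\end{lemma}

\begin{proof}
Let $U=S+x$ and let $y\in C_f(U)$ be different from $x$. Some $g\in\F$ agrees with $f$ on $U-y$ and disagrees at $y$. The set $\{g\ne f\}$ is contained in $\DIS_f(U-y)$, so $g$ is close. Hence $y$ is counted by $N(S)$, which proves the first claim.

For the second, let $T=S_{n-1}$. Let $\Delta$ be the union of the sets $\{g\neq f\}$ over all close $g$ that agree with $f$ on $T$. By exchangeability, the expectation equals
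\[
n\,\Pr\big[X_n\in\Delta,\ D_f(T+X_n)\le r\big].
\]
We condition on $T$ and bound this probability by $2r$. The bound is immediate if $P(\Delta)\le2r$, so suppose $P(\Delta)>2r$. Let $Z=P(\Delta\setminus\DIS_f(T+X_n))$.

Each $z\in\Delta$ lies in $\{g\ne f\}$ for some close $g$ consistent with $T$. For $z$ to fall outside $\DIS_f(T+X_n)$ we need $g(X_n)\ne f(X_n)$, which has probability at most $r$. By Fubini's theorem, $\E[Z\mid T]\le rP(\Delta)$. On the other hand, $D_f(T+X_n)\le r$ implies $Z\ge P(\Delta)-r>P(\Delta)/2$. By Markov's inequality, this has conditional probability at most $2r$.
\end{proof}

We now add one bit to the tags. Let $\Gamma=\Z_q\times\Z_M\times\{0,1\}$, and let $\tau=(\varphi,\psi,b):\X\to\Gamma$ be measurable. Let $O_v(U)$ be the set selected by Definition~\ref{def:select} from the candidates $C_v(U)$. We define two rules on sets $U$ of size $n+1$. On sets of other sizes they use any orientation of out-degree at most $d$.

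\begin{description}
\item[Rule A (one target $f$).] Use Lemma~\ref{lem:sink} to direct the edges in the directions $O_f(U)$ away from $f|_U$.
\item[Rule B (all targets).] Start from an orientation of out-degree at most $d$. For every vertex $v$ and every $y\in O_v(U)$ with $v(y)\ne b(y)$, direct the edge in direction $y$ away from $v$.
\end{description}

Rule A is $d$-valid. The instructions in Rule B never conflict, because only one endpoint of an edge in direction $y$ has $v(y)\ne b(y)$. Each vertex gains at most $d$ outgoing edges, so Rule B is $2d$-valid.

It remains to choose $\tau$. Since $P$ is atomless, there is a measurable function on $\X$ that is uniform on $[0,1]$ under $P$. Its digits in base $|\Gamma|$ give maps $\tau_1,\tau_2,\ldots:\X\to\Gamma$ that are independent and uniform under $P$.

\begin{lemma}\label{lem:tags}
Fix a target $f$. Let $\sigma_j$ be Rule A with tags $\tau_j$ and set $\gamma=1$, or let $\sigma_j$ be Rule B with tags $\tau_j$ and set $\gamma=1/2$.
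\begin{enumerate}
\item[(i)] For every event $G$ determined by the sample, as $j\to\infty$,
\[
\Pr[G\text{ holds and }S_n\text{ is flagged under }\tau_j]\to\beta\Pr[G].
\]
\item[(ii)] There are random variables $\eta_j$, tending to $0$ almost surely, such that whenever $D_n\le r$ and $S_n$ is flagged under $\tau_j$,
\[
\err_n(\sigma_j)\ \ge\ \gamma\,D_n\cdot\frac{d}{d+\beta N(S_n)}-\eta_j .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Bessel's inequality, a bounded orthogonal sequence in a Hilbert space converges weakly to zero. We use this twice.

The variables $\tau_j(X_i)$, over all $i$ and $j$, are independent and uniform. So the events that $S_n$ is flagged under $\tau_j$ are independent and have probability $\beta$. Their centered indicators are orthogonal in $L^2(P^n)$, which gives (i).

For (ii), fix a value $S$ of the training set, with $|S|=n$. For $t\in\Gamma^S$, $x\notin S$ and $\theta\in\Gamma$, give $S$ the tags $t$ and give $x$ the tag $\theta$. Let $I(t,x,\theta)$ be the indicator that $x\in O_f(S+x)$ and, in the case of Rule B, that also $f(x)\ne b(x)$. This function does not depend on $j$. The algorithm errs wherever the indicator equals one for the actual tags, so
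\[
\err_n(\sigma_j)\ge J_j(\tau_j|_S),\qquad\text{where}\quad J_j(t)=\int I(t,x,\tau_j(x))\,dP(x).
\]
For each $\theta$, the functions $\mathbf 1\{\tau_j=\theta\}-1/|\Gamma|$, $j\ge1$, are orthogonal in $L^2(P)$. Therefore
\[
J_j(t)\to J(t):=\int\frac1{|\Gamma|}\sum_{\theta\in\Gamma}I(t,x,\theta)\,dP(x).
\]
There are finitely many $t$, so $\eta_j:=\max_t|J_j(t)-J(t)|$ tends to zero.

Suppose that $D_f(S)\le r$ and that $S$ is flagged under $t$. Then every $x\in\DIS_f(S)$ belongs to $C_f(S+x)$. By Lemma~\ref{lem:select} and the first part of Lemma~\ref{lem:degree}, the integrand in $J(t)$ is at least $\gamma d/(d+\beta N(S))$ at each such $x$. Here the factor $1/2$ for Rule B comes from the last bit of $\theta$, which plays no role in the selection. Integrating over $\DIS_f(S)$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $q$ and $R$ so that $2\delta/\alpha<\beta\le\min\{1,3\delta/\alpha\}$, and put $z=nr\delta/\alpha^2$. Fix $f\in\F'$. By Lemma~\ref{lem:degree} and Markov's inequality, the event
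\[
G=\{\rho\le D_n\le r,\ \ N(S_n)\le4nr/\alpha\}
\]
has probability at least $\alpha/2$. On $G$ we have $\beta N(S_n)\le12z$, and hence
\[
\gamma D_n\cdot\frac{d}{d+\beta N(S_n)}\ \ge\ \frac\rho2\cdot\frac d{d+12z}\ \ge\ \frac{\rho}{26}\min\Big\{1,\frac dz\Big\}=2\eps .
\]
For either rule, Lemma~\ref{lem:tags} now gives
\begin{equation}\label{eq:liminf}
\liminf_{j\to\infty}\Pr[\err_n(\sigma_j)\ge3\eps/2]\ \ge\ \beta\alpha/2\ >\ \delta .
\end{equation}
Rule A with large $j$ proves (a).

For (b), use Rule B, which does not depend on the target. Let $\kappa=\min\{\eps/2,(\beta\alpha/2-\delta)/(3n)\}$. By (F3), $\F'$ contains a finite $\kappa$-net of itself. Fix $j$ so large that the probability in \eqref{eq:liminf} is at least $\beta\alpha/2-n\kappa$ for every target in the net.

Given $f\in\F'$, take $f'$ in the net with $P(f\ne f')\le\kappa$. With probability at least $1-n\kappa$, the two targets label the sample identically. The algorithm then outputs the same classifier for both, and its errors with respect to $f$ and $f'$ differ by at most $\kappa\le\eps/2$. So for the target $f$,
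\[
\Pr[\err_n(\sigma_j)\ge\eps]\ge\beta\alpha/2-2n\kappa>\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Let $u_0=C_0K(d+\log K)$. If the absolute constant $C_0\ge208$ is large enough, then
\[
K(d+\log(4u))\le u/104\qquad\text{for all }u\ge u_0.
\]
To see this, write $\log(4u)=\log K+\log(4u/K)$ and use $u/K\ge C_0(d+\log K)\ge C_0$.

Fix $u\ge u_0$, and suppose that $\alpha=\Pr[u\le nD_n\le2u]$ is positive. Apply Theorem~\ref{thm:main}(a) with $\rho=u/n$, $r=2u/n$ and confidence parameter $\alpha^2d/(4u)<\alpha/2$. Then $\eps=u/(52n)$, so the hypothesis of the corollary forces
\[
\frac u{52}\le K\Big(d+\log\frac{4u}{d}+2\log\frac1\alpha\Big)\le\frac u{104}+2K\log\frac1\alpha.
\]
Thus $\alpha\le e^{-u/(208K)}$. Summing this bound over $u,2u,4u,\dots$ gives $\Pr[nD_n\ge u]\le2e^{-u/(208K)}$. Now take $u=u_0+208K\log(2/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
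For $n\ge3$ let $\beta_n=1/\lceil n\log n\rceil$, so that $\sum_n\beta_n=\infty$ and $n\beta_n\to0$. Split $\{3,4,\dots\}$ into consecutive finite blocks $B_1,B_2,\dots$ with $\sum_{n\in B_i}\beta_n\ge i$.

For the block $B_i$, let $q$ be a common multiple of the integers $1/\beta_n$, $n\in B_i$, and let $M=(1+\max B_i)!$. On sets of size $n+1$ with $n\in B_i$, use Rule A with $r=1$ and a set $R_n\subseteq\Z_q$ of density $\beta_n$. We use one map $\tau_j$ throughout the block. Since $N(S_n)\le n$, Lemma~\ref{lem:tags}(ii) lets us choose $j$ so that, with probability at least $1-2^{-i}$,
\[
\err_n(\sigma)\ge D_n\cdot\frac d{d+n\beta_n}-2^{-i}\qquad\text{for all $n\in B_i$ such that $S_n$ is flagged.}
\]
Different sample sizes concern sets of different sizes, so these choices define a single $d$-valid rule $\sigma$.

The partial sums $\varphi(X_1)+\dots+\varphi(X_n)$, for $n\in B_i$, are independent and uniform in $\Z_q$. Hence some $S_n$ with $n\in B_i$ is flagged, except with probability $\prod_{n\in B_i}(1-\beta_n)\le e^{-i}$. By the Borel--Cantelli lemma, $\limsup_n\err_n(\sigma)\ge\lim_nD_n$ almost surely. The reverse inequality follows from \eqref{eq:trivial}.
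\end{proof}

\subsection{Gaussian half-spaces}

Let $\F=\{x\mapsto\mathbf 1\{\langle w,x\rangle\ge0\}:|w|=1\}$, and let $P$ be the standard Gaussian distribution on $\R^d$.

\begin{lemma}\label{lem:gauss}
There are absolute constants $a_1,a_2>0$ such that for $d\ge33$, $n\ge d^{3/2}$ and every target,
\[
\Pr\big[D_n\ge a_1d^{3/2}/n\big]\ge3/4\qquad\text{and}\qquad\Pr\big[D_n\le a_2d^{3/2}/n\big]\ge1-e^{-d}.
\]
\end{lemma}

\begin{proof}
By rotation invariance, assume that the target has normal vector $e_1$. Put $m=d-1$. Write the sample points as $(t_i,Y_i)\in\R\times\R^m$ and an independent test point as $(t,Y)$. The density of $|t|$ is at most $1$.

\emph{Upper bound.} The error of $w$ is its angle with $e_1$ divided by $\pi$. By (F4), with probability at least $1-e^{-d}$, all consistent $w$ satisfy $|w-e_1|\le\theta:=2\pi Cd/n$. Every point of the disagreement region then satisfies $|t|\le\theta(|t|+|Y|)$. If $\theta\le1/2$, this implies $|t|\le2\theta|Y|$, so $D_n\le2\theta\,\E|Y|\le2\theta\sqrt d$. If $\theta>1/2$, the bound $D_n\le2\theta\sqrt d$ is trivial.

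\emph{Lower bound.} Let $\ell(a)=-\log\Pr[|t|\le a]$, and note that $c_0=\int_0^\infty\ell(a)\,da$ is finite. Set $\lambda=\sqrt m/(256c_0n)$ and
\[
B=\{u\in\R^m:\ \lambda|\langle u,Y_i\rangle|\le|t_i|/2\ \text{ for all } i\le n\}.
\]
For $u\in B$, both vectors $(1,\pm\lambda u)$ define half-spaces consistent with the sample. Let $\nu$ be the standard Gaussian measure on $\R^m$. By (F5),
\[
\E[-\log\nu(B)]\le n\,\E\,\ell\Big(\frac{|t_1|}{2\lambda|Y_1|}\Big)\le2c_0\lambda n\,\E|Y_1|\le\frac m{128}.
\]
So $\nu(B)\ge e^{-m/32}$ with probability at least $3/4$. Fix such a sample, and let $\mu=\E\operatorname{dist}(Y,B)$. Gaussian concentration for the $1$-Lipschitz function $\operatorname{dist}(\cdot,B)$ gives $\nu(B)\le e^{-\mu^2/2}$, so $\mu\le\sqrt m/4$.

By Markov's inequality, $\operatorname{dist}(Y,B)\le\sqrt m/2$ with probability at least $1/2$. By Chebyshev's inequality, $|Y|^2\ge m/2$ with probability at least $1-8/m\ge3/4$. When both hold, the point $u\in B$ nearest to $Y$ satisfies
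\[
2\langle u,Y\rangle\ge|Y|^2-|Y-u|^2\ge m/4 .
\]
If also $|t|<\lambda m/8$, the consistent half-spaces $(1,\pm\lambda u)$ disagree at $(t,Y)$. Hence
\[
D_n\ge\tfrac14\Pr[|t|<\lambda m/8].
\]
Finally, $\lambda m/8=m^{3/2}/(2048c_0n)$ is bounded by an absolute constant, so the right side is at least $a_1d^{3/2}/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Take $\rho=a_1d^{3/2}/n$, $r=a_2d^{3/2}/n$ and $\alpha=1/2$. By Lemma~\ref{lem:gauss}, we have $\F'=\F$ in Theorem~\ref{thm:main}, and its two parts give the two lower bounds. The upper bound follows from \eqref{eq:markov}, \eqref{eq:trivial} and the second inequality of Lemma~\ref{lem:gauss}.
\end{proof}

\end{document}
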